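# Local Voting on Rescaled Budgets: Convergence to a Unique, Approximately Fair Outcome for All Monotone Convex Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative local voting, randomly sampled voters take turns adjusting a candidate solution within a small neighborhood. Convergence is known only for special families of utilities. For the division of a fixed budget among $M$ items, we give a variant that converges for every population with continuous, monotone, convex preferences. The main change is that each voter sees the current budget multiplied by a random factor.

The limit depends on neither the starting point nor the sampled voters. For fixed accuracy, it is approximated in $\mathcal L^1$ after $O(M\log^2M)$ voters, each answering one ordinal question. No group can buy a budget that all its members prefer to the limit with a $1/(2+\epsilon)$ fraction of its proportional share. If utilities are concave and nonnegative, no group can use its full share to give all its members more than $4/3$ times their utility. The best previous polynomial-time factor was $e/(e-1)$.

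For fixed $\epsilon$, a colluding $\delta$ fraction of voters can shift the long-run outcome by only $O(\sqrt{\delta\log M})$. The factor 2 is the threshold for such robustness: every rule with a smaller factor can be shifted by a constant by an $O(1/M)$ fraction of voters, and needs $\Omega(M^2)$ sampled voters.

## 1 Introduction

A resident usually cannot write down her utility function over city budgets, but she can say how she would adjust a proposal. Garg, Kamble, Goel, Marn and Munagala [8] built Iterative Local Voting (ILV) on this observation. Voters arrive one at a time, and each moves the current solution to her favorite nearby point.

Such a procedure should give the same answer when it is run again, the answer should be fair, and a small coalition should be unable to steer it. Garg et al. prove convergence for certain distance-based utilities and for utilities that decompose across items. In their budgeting experiment, two of three variants settled on different solutions in different runs. They leave open both convergence when items interact and robustness to coalitions.

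There is an obstacle to removing their assumptions. With general convex preferences, a rule that balances voters' marginal requests is searching for something like a market equilibrium. Equilibria can be multiple and hard to compute.

We avoid this obstacle by changing where the question is asked. A voter sees the current proportions with a random total, which is correct on average. This makes her expected answer satisfy a law of demand, whatever her convex preferences are. That law survives averaging over voters and forces convergence.

Formally, let $\mathcal X=\{x\in\mathbb R^M_+:\sum_jx_j=1\}$. Voter $v$ has a utility $f_v$ on $\mathbb R_+^M$, so she can also compare budgets with other totals. Tax relief and deficit reduction may be among the items. We write $\circ$ for the coordinatewise product. Fix $0<\epsilon\le 1/100$ and set

$$
B=\frac{2M}{\epsilon},\qquad \sigma=\frac{\epsilon}{2\ln M},\qquad t_0=\frac{8B}{\sigma},\qquad \eta_t=\frac{4}{\sigma(t+t_0)},\qquad r_t=\frac{B\eta_t}{4}.
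$$

Thus $\eta_t\le 1/(2B)$ and $r_t\le 1/8$. Let $\mathcal X_\epsilon=\{x\in\mathcal X:x_j\ge 1/B\text{ for all }j\}$.

To break ties, for example between identical items, we give weight $\epsilon$ to a default ballot

$$
d_j(x)=\frac1{2M}+\frac{x_j}{2}\left(1-\frac{\ln x_j+H(x)}{\ln M}\right),\qquad H(x)=-\sum_jx_j\ln x_j .
$$

Its entries sum to 1 and are at least $1/(2M)$, so the iterates below stay in $\mathcal X_\epsilon$.

> **Algorithm 1: Rescaled Local Voting (RLV)**
>
> Start at any $x_0\in\mathcal X_\epsilon$. For $t=0,1,\dots$:
>
> 1. Sample a voter. Independently draw $\zeta\in(0,2]$ with density $\zeta/2$, and show her $w=x_t/\zeta$.
> 2. Ask her for relative increases $a\ge0$ with $\|a\|_2\le r_t$, which would turn $w$ into $w\circ(\mathbf 1+a)$.
> 3. Her ballot is $b=a/\|a\|_1$, or $b=x_t$ if $a=0$. Set
> $$x_{t+1}=(1-\eta_t)x_t+\eta_t\big((1-\epsilon)b+\epsilon d(x_t)\big).$$

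The displayed total $1/\zeta$ has mean 1, is at least $1/2$, and exceeds 2 with probability $1/16$. We allow both response models of [8].

- **Model A:** The voter picks an $a$ that maximizes $f_v(w\circ(\mathbf 1+a))$.
- **Model B** (for concave $f_v$): She takes a supergradient $g$ at $w$ and picks $a$ proportional to $w\circ g$, with $\|a\|_2=r_t$.

In both models she answers $a=0$ if $w$ already maximizes $f_v$ on $\mathbb R^M_+$. We call these answers *sincere*.

### 1.1 Contributions

All positive results assume continuous, monotone, convex preferences.

- **Convergence to a unique budget.** With sincere voters, RLV converges almost surely to a point $x^*$ determined by the population and $\epsilon$. No smoothness, separability or homogeneity is needed.
- **Fairness.** The limit lies in the $2/(1-\epsilon)$-core, a purely ordinal guarantee. For concave nonnegative utilities it also lies in the $4/3$-utility core. Up to $O(\epsilon)$, both guarantees hold for the actual iterate, with high probability, after $\mathrm{poly}(M,1/\epsilon)$ voters.
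- **Robustness.** A $\delta$ fraction of voters, using any strategy, displaces the long-run outcome by $O(\sqrt{\delta\log M/\epsilon})$ in expected $\mathcal L^1$ distance.
- **A matching threshold.** Below the factor 2, the fraction of voters that can swing the outcome drops to $O(1/M)$, and the required number of voters rises to $\Omega(M^2)$. This holds for every rule, even one that learns entire utility functions.

Section 2 reviews related work. Section 3 states the guarantees and Section 4 the lower bound. Section 5 concludes, and the appendix contains all proofs.

## 2 Related Work

**Iterative local voting.** ILV [8] is related to the normalized gradient procedures of [1, 11], whose fixed points are the directional equilibria of [3]. We keep the local question and the single visit per voter. We restrict attention to budgets and monotone preferences, and within that setting assume no functional form.

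**The law of demand.** Hildenbrand [10] showed that consumers with common preferences and a nonincreasing income density have a monotone mean demand. Our Lemma 2 is that idea with prices and quantities exchanged, adapted to finite neighborhoods and satiation. Here the designer supplies the randomness through the question. Tao and Zheng [20] develop the general duality between private and public goods. Nguyen, Song and Lin [16] use random incomes in existence proofs for discrete social choice.

**The core in participatory budgeting.** Foley [7] established the existence of core allocations by a fixed-point argument. Fain, Goel and Munagala [5] computed them for restricted utilities and asked about more general ones. Kroer and Peters [13] treat capped linear and separable piecewise-linear utilities.

For all monotone concave utilities, maximizing Nash welfare gives the 2-utility core [15]. Pyne and Verma [18] recently improved this factor to $e/(e-1)\approx1.58$. They also showed that some constant factor is PPAD-hard under the PCP-for-PPAD conjecture. Both algorithms use cardinal utilities. We obtain $4/3+O(\epsilon)$ from polynomially many ordinal answers, or from as many supergradient evaluations.

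The ordinal approximation that we use is that of Jiang, Munagala and Wang [12]. For indivisible projects and arbitrary monotone preferences, they show that a 32-core exists and that indivisibility rules out factors below 2. Their algorithm enumerates possible deviations. We know of no earlier constant-factor guarantee of this kind from polynomially many queries for general monotone convex preferences.

**Proportional response.** Without rescaling and the default ballot, Step 3 is a sampled form of proportional response [4, 21]. For public goods, its convergence is known for linear utilities [13] and for the CES, gross substitutes and total complements classes [20]. Our analysis uses standard tools: stochastic approximation [19], Minty's formulation of monotone problems [14], and the multiplicative-update estimates of online learning, as in [17].

**Maximal lotteries.** Our limit is an approximate majority winner under a random total budget. This resembles maximal lotteries [6], which Brandl and Brandt [2] approach through an urn process.

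## 3 Convergence Analysis

We assume the following throughout this section.

- **C1.** $M\ge3$, and voters are drawn independently from a distribution $\mu$. Utilities and answers are measurable.
- **C2.** Each $f_v:\mathbb R_+^M\to\mathbb R$ is continuous and nondecreasing in every coordinate.
- **C3.** Preferences are convex: if $f_v(y)>f_v(x)$, then $f_v((1-\theta)x+\theta y)>f_v(x)$ for all $\theta\in(0,1]$.

These conditions cover all continuous nondecreasing concave utilities, and they allow satiation. One example is the overlap utility $\sum_j\min(x_j,x_{v,j})$ of [9]. On $\mathcal X$ it ranks budgets by their $\mathcal L^1$ distance from an ideal budget $x_v$.

Table 1 summarizes the fairness of the limit, using the definitions in Section 3.2.

| Preferences satisfying C1–C3 | Guarantee for $x^*$ |
|---|---|
| All | $2/(1-\epsilon)$-core |
| Homothetic | $1/(1-\epsilon)$-core |
| Concave and nonnegative | $4/3$-utility core |

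*Table 1: The same algorithm gives all three guarantees (Theorem 2).*

### 3.1 A Unique Limit

Let $\mathrm{KL}(x\|y)=\sum_jx_j\ln(x_j/y_j)$.

**Theorem 1.** *Under C1–C3 there is a point $x^*=x^*(\mu)\in\mathcal X_\epsilon$ with the following properties, for every $x_0\in\mathcal X_\epsilon$.*

*(a) If all voters are sincere, then $x_t\to x^*$ with probability 1.*

*(b) Suppose a set of voters of mass $\delta\ge0$ answers arbitrarily, possibly depending on the whole history, and the rest are sincere. Then for all $t\ge1$,*

$$
\mathbb E\,\mathrm{KL}(x^*\|x_t)\le\frac{384\,M\ln^2M}{\epsilon^3t}+\frac{8\delta\ln M}{\epsilon}.
$$

The idea is to read $b_j/x_j$ as the price the voter offers for item $j$. Her expected valuation of $y$, when asked at $x$, is essentially at least twice the probability that she prefers a randomly rescaled $y$ to a randomly rescaled $x$. Apart from ties, this probability and its reverse sum to one. Hence the two cross-valuations sum to at least two, which is the monotonicity needed for convergence.

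**Corollary 1.** *If two populations satisfying C1–C3 are within total variation distance $\delta$, then*

$$
\|x^*(\mu)-x^*(\mu')\|_1\le4\sqrt{\delta\ln M/\epsilon}.
$$

### 3.2 Fairness of the Limit

**Definition 1.** A budget $x\in\mathcal X$ is in the *$c$-core* if, for every $y\in\mathbb R^M_+$,

$$
\mu\{v:f_v(y)>f_v(x)\}\le c\,\|y\|_1 .
$$

**Definition 2.** A budget $x\in\mathcal X$ is in the *$\alpha$-utility core* if there are no group $S$ with $\mu(S)>0$ and $y\in\mathbb R_+^M$ with $\|y\|_1\le\mu(S)$ such that $f_v(y)>\alpha f_v(x)$ for all $v\in S$.

The first notion reduces a deviating group's money and counts every improvement. The second, used in [18], grants the full share and counts only large improvements. Preferences are *homothetic* if scaling two budgets by a common positive factor never changes their order.

**Theorem 2.** *Suppose C1–C3 hold.*

*(a) The limit $x^*$ is in the $2/(1-\epsilon)$-core.*

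*(b) If all preferences are homothetic, $x^*$ is in the $1/(1-\epsilon)$-core.*

*(c) If all $f_v$ are concave and nonnegative, $x^*$ is in the $4/3$-utility core.*

Model A answers are ordinal, so (c) holds simultaneously for every concave nonnegative representation of the preferences. The guarantees also hold after finitely many steps.

**Proposition 1.** *Suppose C1–C3 hold and voters are sincere. With probability at least $1-1536M^2\ln^2M/(\epsilon^6T)$, the iterate $x_T$ is in the $2/(1-2\epsilon)$-core. On the same event, if utilities are concave and nonnegative, it is in the $4/(3-3\epsilon)$-utility core.*

### 3.3 Relation to Majority Rule

Majority rule usually has no winner in several dimensions. When the total is uncertain, the limit of RLV is nearly one.

**Proposition 2.** *Suppose C1–C3 hold. Let $v\sim\mu$, and let $\lambda,\lambda'$ be uniform on $(0,2]$, all independent. For every $y\in\mathcal X$,*

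$$
\Pr\big[f_v(y/\lambda')>f_v(x^*/\lambda)\big]\le\frac1{2(1-\epsilon)} .
$$

## 4 The Threshold at Factor Two

A *rule* is any map $F$ from populations to $\mathcal X$. Call it *$c$-efficient* if, for every $\mu$, no $y\in\mathbb R_+^M$ with $\|y\|_1<1/c$ is strictly preferred to $F(\mu)$ by all voters. Every rule that selects from the $c$-core is $c$-efficient.

**Theorem 3.** *Let $1\le c<2$ and $M\ge3$. There are continuous, nondecreasing, concave utilities $f_L,f_R$ with the following property. Let $\mu_\tau$ give mass $\tau$ to $f_L$ and $1-\tau$ to $f_R$, and let $F$ be $c$-efficient on these populations.*

*(a) There are $\tau,\tau'$ with $|\tau-\tau'|=1/(M-2)$ and $\|F(\mu_\tau)-F(\mu_{\tau'})\|_1>2-c$.*

*(b) Suppose a procedure learns the utilities of $T$ sampled voters and, for every $\tau$, returns a point within $\mathcal L^1$ distance $(2-c)/2$ of $F(\mu_\tau)$ with probability at least $0.9$. Then $T\ge(M-2)^2/4$.*

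The two types rank the items in opposite orders. Efficiency with $c<2$ forces a constant share of the money onto two adjacent items. As $\tau$ goes from 0 to 1, this share must travel across all $M$ items.

Thus, for every fixed factor above 2, there is a rule that only a coalition of mass $\Omega(1/\log M)$ can shift by a constant. Below 2, mass $O(1/M)$ suffices against every rule, even if fairness is dropped and only efficiency is required.

## 5 Conclusion

Showing voters a randomly rescaled budget makes local voting converge to a unique outcome for all continuous, monotone, convex preferences. Its core factor is the best compatible with its robustness to coalitions.

The outcome is only approximately Pareto efficient. We bound the effect of manipulation but do not claim incentive compatibility, and we have not tested whether people answer reliably about hypothetical totals. Two questions remain open: whether polynomially many voters can achieve a core factor below 2 without robustness, and how far $4/3$ can be lowered.

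## Appendix: Proofs

### A.1 Known Results

We use three standard facts.

- Pinsker's inequality: $\|x-y\|_1^2\le2\,\mathrm{KL}(x\|y)$.
- A nonnegative supermartingale converges almost surely.
- If two distributions have affinity $\rho=\sum_i\sqrt{\nu_i\nu_i'}$, their $T$-fold products are within total variation distance $\sqrt{1-\rho^{2T}}$.

### A.2 Mapping Ballots to Prices

For a ballot $b$ cast at $x\in\mathcal X_\epsilon$, define

$$
p_j=\frac{b_j}{x_j},\qquad \pi_j(x)=\frac{d_j(x)}{x_j},\qquad q=(1-\epsilon)p+\epsilon\pi(x).
$$

Let $P_v$ be the expectation of voter $v$'s price $p$ over $\zeta$. Let $Q$ be the expectation of $q$ over both $v$ and $\zeta$. All coordinates of these vectors lie in $[0,B]$.

A step of size $\eta\le1/(2B)$ sends $x_j$ to $x_j^+=x_j(1+\eta(q_j-1))$. We have $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $(q_j-1)^2\le B(q_j-1)+2B$. Therefore

$$
\ln(x_j^+/x_j)\ge\eta(1-\eta B)(q_j-1)-2B\eta^2. \tag{1}
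$$

For $y\in\mathbb R_+^M$ and strictly positive $w,x$, define

$$
U_v(y,w)=\sup\{\lambda>0:f_v(y/\lambda)>f_v(w)\},\qquad
W_v(y,x)=\frac12\int_0^2U_v(y,x/\zeta)\,d\zeta,
$$

with $\sup\emptyset=0$. So $U_v(y,w)$ is the factor by which $y$ can shrink and still beat $w$. By C2, it is nonincreasing and lower semicontinuous in $w$. By Fatou's lemma, $\mathbb E_vW_v(y,x)$ is lower semicontinuous in $x$.

The next three lemmas are proved in Section A.7. All radii lie in $(0,1/8]$.

**Lemma 1.** *A sincere answer at $x\in\mathcal X_\epsilon$ with scale $\zeta$ and radius $r$ satisfies*

$$
\zeta\langle p,y\rangle\ge U_v(y,(1+r)x/\zeta)\quad\text{for all }y\in\mathbb R^M_+.
$$

*Consequently $\langle P_v,y\rangle\ge W_v(y,(1+r)x)$.*

**Lemma 2 (law of demand).** *Let $P_v,P_v'$ come from sincere answers at $x,x'\in\mathcal X_\epsilon$, with radii at most $r$. Then*

$$
\langle P_v,x'\rangle+\langle P_v',x\rangle\ge2-4r.
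$$

**Lemma 3.** *There is a point $x^*\in\mathcal X_\epsilon$ with two properties.*

*(i) Let $Q$ come from answers at any $x\in\mathcal X_\epsilon$ with radius $r$, sincere outside a set of voters of mass $\delta$. Then*

$$
\langle Q,x^*\rangle\ge1+\sigma\,\mathrm{KL}(x^*\|x)-2\delta-4r .
$$

*(ii) For every $y\in\mathbb R_+^M$, we have $\mathbb E_vW_v(y,x^*)\le\|y\|_1/(1-\epsilon)$.*

### A.3 Proof of Theorem 1 and Corollary 1

Take $x^*$ from Lemma 3. Let $K_t=\mathrm{KL}(x^*\|x_t)$, and let $\mathcal F_t$ be the history before step $t$. Multiply (1) by $x_j^*$, sum over $j$, take conditional expectations, and apply Lemma 3(i). Since $\frac12\le1-\eta_tB\le1$ and $4r_t=B\eta_t$,

$$
\mathbb E[K_{t+1}\mid\mathcal F_t]\le\left(1-\frac{\sigma\eta_t}2\right)K_t+2\delta\eta_t+3B\eta_t^2. \tag{2}
$$

Put $e_t=\mathbb EK_t-4\delta/\sigma$ and $A=48B/\sigma^2$. With $n=t+t_0\ge2$, inequality (2) gives

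$$
e_{t+1}\le(1-2/n)e_t+A/n^2.
$$

Initially $e_0\le\ln B\le12\ln M/\epsilon=A/t_0$. If $e_t\le A/n$, then $e_{t+1}\le A(n-1)/n^2\le A/(n+1)$. So $e_t\le A/(t+t_0)$ for all $t$. Substituting $B$ and $\sigma$ proves (b).

When $\delta=0$, inequality (2) shows that $K_t+3B\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. Hence $K_t$ converges almost surely. Since $\mathbb EK_t\to0$, Fatou's lemma shows that the limit is 0, and Pinsker's inequality gives (a). In particular, only one point satisfies Lemma 3(i), and it does not depend on $x_0$, the response model or tie-breaking.

For the corollary, couple $v\sim\mu$ and $v'\sim\mu'$ so that they differ with probability at most $\delta$. Regard each pair as a voter with utility $f_v$ who answers as $v'$ would. The iterates converge to $x^*(\mu')$ by (a), while (b) applies with $x^*(\mu)$. Letting $t\to\infty$ gives $\mathrm{KL}(x^*(\mu)\|x^*(\mu'))\le8\delta\ln M/\epsilon$. Now apply Pinsker's inequality. ∎

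### A.4 Proof of Theorem 2

In each part we bound $W_v(y,x^*)$ from below for deviating voters and apply Lemma 3(ii). The other voters have $W_v\ge0$.

(a) Suppose $f_v(y)>f_v(\beta x^*)$, where $1/2<\beta\le1$. By monotonicity, $U_v(y,x^*/\zeta)\ge1$ for $\zeta\ge1/\beta$. Thus $W_v(y,x^*)\ge1-1/(2\beta)$, and

$$
\mu\{v:f_v(y)>f_v(\beta x^*)\}\le\frac{2\beta}{(2\beta-1)(1-\epsilon)}\,\|y\|_1. \tag{3}
$$

Take $\beta=1$.

(b) If $f_v(y)>f_v(x^*)$, homotheticity gives $f_v(y/\zeta)>f_v(x^*/\zeta)$. So $U_v(y,x^*/\zeta)\ge\zeta$ and $W_v(y,x^*)\ge1$.

(c) Suppose $f_v(y)>\frac43f_v(x^*)$. We have $y\le sx^*$ for some $s\ge1$, so $f_v(y)\le sf_v(x^*)$. Hence $f_v(x^*)>0$, and we may normalize it to 1.

Let $\kappa$ be a supergradient of $s\mapsto f_v(sx^*)$ at $s=1$. Monotonicity gives $\kappa\ge0$, and $f_v(0)\ge0$ gives $\kappa\le1$. Then

$$
f_v(x^*/\zeta)\le1-\kappa+\frac\kappa\zeta=\frac1{\varphi(\zeta)},\qquad\text{where }\ \varphi(\zeta)=\frac{\zeta}{(1-\kappa)\zeta+\kappa}.
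$$

For $\zeta>\zeta_0:=3\kappa/(1+3\kappa)$ we have $\varphi(\zeta)\ge3/4$, so $\lambda=\frac43\varphi(\zeta)$ is at least 1. By concavity and nonnegativity,

$$
f_v(y/\lambda)\ge f_v(y)/\lambda>1/\varphi(\zeta)\ge f_v(x^*/\zeta).
$$

Thus $U_v(y,x^*/\zeta)\ge\frac43\varphi(\zeta)$ on $(\zeta_0,2]$.

The function $\varphi$ is concave, with $\varphi(1)=1$ and $\varphi(2)=2/(2-\kappa)$. Bound its integral below by trapezoids on $[\zeta_0,1]$ and $[1,2]$, then apply Cauchy–Schwarz:

$$
W_v(y,x^*)\ge\frac13\left(1+\frac{7/4}{1+3\kappa}+\frac6{6-3\kappa}\right)
\ge\frac13\left(1+\frac{(\sqrt{7/4}+\sqrt6)^2}{7}\right)>1.0109.
$$

Since $1/(1-\epsilon)<1.0102$, any group $S$ of such voters with positive mass has $\mu(S)<\|y\|_1$. It therefore cannot afford $y$. ∎

### A.5 Proofs of the Propositions

**Proposition 1.** Write $K_T=\sum_jx_j^*\,\psi(x_{T,j}/x_j^*)$, where $\psi(u)=u-1-\ln u\ge0$. If $x_{T,j}<(1-\epsilon)x_j^*$ for some $j$, then $K_T\ge\psi(1-\epsilon)/B\ge\epsilon^2/(2B)$. By Theorem 1(b) and Markov's inequality, this has probability at most $1536M^2\ln^2M/(\epsilon^6T)$.

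Otherwise $x_T\ge(1-\epsilon)x^*$. The first claim then follows from (3) with $\beta=1-\epsilon$. For concave nonnegative utilities, $f_v(x_T)\ge(1-\epsilon)f_v(x^*)$, so the second follows from Theorem 2(c). ∎

**Proposition 2.** Given $v$ and $\lambda$, the event requires $\lambda'\le U_v(y,x^*/\lambda)$. Its probability is therefore at most $\frac12\mathbb E_vW_v(y,x^*)$. Apply Lemma 3(ii). ∎

### A.6 Proof of Theorem 3

Since $c(4-c)<4$, we can choose $\theta$ and $m$ with $1-c/4<\theta<m<1/c$. Note that $1/2<\theta<1$. Let $\gamma=1-\theta/m$, and write $x[i,j]=x_i+\dots+x_j$. Define

$$
f_L(x)=\sum_{j=1}^M\gamma^j\min\{m,x[j,M]\},\qquad
f_R(x)=\sum_{j=1}^M\gamma^{M+1-j}\min\{m,x[1,j]\}.
$$

Both are continuous, nondecreasing and concave. Let $y^j$ spend $m$ on item $j$ and nothing elsewhere. If $x[j,M]<\theta$, then

$$
f_L(x)<m\sum_{i<j}\gamma^i+\frac{\theta\gamma^j}{1-\gamma}=m\sum_{i\le j}\gamma^i=f_L(y^j).
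$$

Symmetrically, $x[1,j]<\theta$ implies $f_R(x)<f_R(y^j)$. Since $\|y^j\|_1<1/c$, every $x=F(\mu_\tau)$ satisfies

$$
x[j,M]\ge\theta\quad\text{or}\quad x[1,j]\ge\theta\qquad\text{for each }j. \tag{4}
$$

Let $J(x)$ be the largest $j$ with $x[j,M]\ge\theta$. At $\tau=0$ only type $R$ is present, so $x_1\ge\theta$ and $J=1$. At $\tau=1$ only type $L$ is present, so $x_M\ge\theta$ and $J=M$.

Put $N=M-2$ and take any sequence $0=\tau_0<\dots<\tau_N=1$. Along the corresponding outcomes, $J$ rises by $M-1$ in $N$ steps. So two consecutive outcomes $x,x'$ have $J(x')\ge J(x)+2$. For $j=J(x)+1$, condition (4) gives $x[1,j]\ge\theta$, whereas $x'[1,j]\le1-\theta$. Hence

$$
\|x-x'\|_1\ge2(2\theta-1)>2-c .
$$

The choice $\tau_k=k/N$ proves (a).

For (b), choose $\tau_k=\sin^2(k\pi/(2N))$. Consecutive populations have affinity $\cos(\pi/(2N))$, so the laws of $T$ samples from them are within total variation distance $\pi\sqrt T/(2N)$. For the pair found above, the balls of radius $(2-c)/2$ around $x$ and $x'$ are disjoint. That distance must therefore be at least $0.8$, which gives $T\ge(1.6N/\pi)^2>N^2/4$. ∎

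### A.7 Proofs of the Lemmas

We first record that, for strictly positive $w$,

$$
w\text{ does not maximize }f_v\ \Longrightarrow\ f_v((1+h)w)>f_v(w)\text{ for all }h>0. \tag{5}
$$

Indeed, choose $y$ with $f_v(y)>f_v(w)$. For small $\theta>0$ we have $(1-\theta)w+\theta y\le(1+h)w$, and C2 and C3 give (5).

**Proof of Lemma 1.** Let $w=x/\zeta$. If $w$ maximizes $f_v$, then $U_v(y,(1+r)w)=0$ and there is nothing to prove. Otherwise $a\ne0$: this follows from (5) in Model A, and from $g\ne0$ in Model B, where $g\ge0$ by monotonicity. We claim that

$$
f_v(y)>f_v((1+r)w)\ \Longrightarrow\ \sum_ja_j\frac{y_j}{w_j}\ge\sum_ja_j. \tag{6}
$$

In Model B, the hypothesis gives $\langle g,y-w\rangle>0$, which yields (6).

In Model A, write $y=w\circ(\mathbf 1+a')$ and suppose that (6) fails, so $\langle a,a'\rangle<0$. For small $\theta>0$, the vector $a_\theta=(1-\theta)a+\theta a'$ then has Euclidean norm less than $\|a\|_2$. Since $f_v(y)>f_v((1+r)w)\ge f_v(w\circ(\mathbf 1+a))$, condition C3 shows that $a_\theta$ gives strictly more utility than $a$. By C2 so does its positive part, which is a feasible answer. This contradicts the optimality of $a$.

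The conclusion of (6) says that $\zeta\langle p,y\rangle\ge1$. Apply it to $y/\lambda$ and take the supremum over $\lambda$ to get the first claim. Integrating against the density $\zeta/2$ gives the second. ∎

**Proof of Lemma 2.** Let $s$ be the supremum of those $\zeta\in(0,2]$ for which $x/\zeta$ maximizes $f_v$. Define $s'$ in the same way from $x'$. Put $\ell=2/(1+r)$.

For $\zeta<s$ the ballot is $x$, so $\langle p,x'\rangle=1$, while $U_v(x',(1+r)x/\zeta)=0$. For $\zeta>s$ we use Lemma 1. Substituting $\zeta=(1+r)\lambda$ and dropping a factor $1+r$ gives

$$
\begin{aligned}
\langle P_v,x'\rangle
&\ge\frac{s^2}4+\frac12\int_0^2U_v(x',(1+r)x/\zeta)\,d\zeta\\
&\ge\frac{s^2}4+\frac12\operatorname{area}\{(\lambda,\lambda')\in(0,\ell]^2:f_v(x'/\lambda')>f_v(x/\lambda)\}.
\end{aligned}
$$

The same bound holds for $\langle P_v',x\rangle$, with $s'$ and the opposite strict preference.

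The two regions cover the square except for ties. Ties at the maximum of $f_v$ have area at most $ss'$. Other ties have area zero, because by (5) each $\lambda'$ has such a tie with at most one $\lambda$. Therefore

$$
\langle P_v,x'\rangle+\langle P_v',x\rangle\ge\frac{s^2+s'^2}4+\frac{\ell^2-ss'}2\ge\frac{2}{(1+r)^2}\ge2-4r.\qquad∎
$$

**Proof of Lemma 3.** Direct calculation gives

$$
\langle\pi(x),x'\rangle=\frac1{2M}\sum_j\frac{x_j'}{x_j}+\frac12+\frac{\mathrm{KL}(x'\|x)+H(x')-H(x)}{2\ln M}.
$$

Add the same identity with $x$ and $x'$ exchanged, and use $u+1/u\ge2$. This yields

$$
\langle\pi(x),x'\rangle+\langle\pi(x'),x\rangle\ge2+\frac{\mathrm{KL}(x'\|x)}{2\ln M}.
$$

Let $Q$ be as in (i), and let $Q'$ come from sincere answers at $x'$ with radius $h$. Apply Lemma 2 to the voters who are sincere at $x$, and use nonnegativity of prices for the others. We obtain

$$
\langle Q,x'\rangle+\langle Q',x\rangle\ge2-2\delta-4\max(r,h)+\sigma\,\mathrm{KL}(x'\|x). \tag{7}
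$$

We construct $x^*$ from a deterministic run. For $0<h\le1/(2B)$, start at the uniform budget $z_0$ and take $N=\lceil h^{-2}\rceil$ steps

$$
z_{k+1}=z_k\circ\big(\mathbf 1+h(Q_k-\mathbf 1)\big),
$$

where $Q_k$ comes from sincere answers at $z_k$ with radius $h$. These points stay in $\mathcal X_\epsilon$. Let $\bar z$ and $\bar Q$ be the averages of $z_k$ and $Q_k$ over $0\le k<N$. Summing (1), and using $z_{N,j}/z_{0,j}\le B$, gives

$$
\bar Q_j\le1+\frac{\ln B/(hN)+2Bh}{1-hB}=1+O(h)\quad\text{for every }j. \tag{8}
$$

By compactness, $\bar z$ converges along some sequence $h\to0$. Call its limit $x^*\in\mathcal X_\epsilon$.

For (i), put $(x',Q')=(z_k,Q_k)$ in (7) and average over $k$. Convexity of KL and (8) give

$$
\langle Q,\bar z\rangle\ge1-O(h)-2\delta-4\max(r,h)+\sigma\,\mathrm{KL}(\bar z\|x).
$$

Let $h\to0$ along the chosen sequence.

For (ii), apply (i) to each $(z_k,Q_k)$, with $\delta=0$ and $r=h$, and average. By (8),

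$$
\frac\sigma N\sum_k\mathrm{KL}(x^*\|z_k)\le\langle\bar Q,x^*\rangle-1+4h\le O(h).
$$

So, for a uniformly random index $k$, the point $(1+h)z_k$ tends to $x^*$ in probability as $h\to0$. Lemma 1 and (8) also give

$$
\frac{1-\epsilon}N\sum_k\mathbb E_vW_v(y,(1+h)z_k)\le\langle\bar Q,y\rangle\le(1+O(h))\|y\|_1 .
$$

The function $\mathbb E_vW_v(y,\cdot)$ is nonnegative and lower semicontinuous, so letting $h\to0$ proves (ii). ∎
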